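# Best Linear Predictor with Missing Response: First-Stage Rates without a Dimension Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Locally Robust Estimator (LRE) of a $k$-dimensional Best Linear Predictor uses first-stage estimates of the regression function and the propensity score. Suppose these converge in mean square at rates $n^{-a}$ and $n^{-b}$, where $n$ is the number of complete observations. For standard dictionaries, existing theory then gives asymptotic normality when $k=o(n^{2(a+b)-1})$, a range that collapses as the rates approach $n^{-1/4}$. We show that least squares first stages can fail beyond this range, and that other first stages remove the restriction. If $a+b>1/2$ and the rates are attainable under every covariate distribution, a multiscale first stage makes the LRE asymptotically normal in every direction for $k$ up to $n$, apart from logarithmic factors. For a given direction, retraining black-box learners on strata achieves the same with no additional logarithm.

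*Key words and phrases.* Locally robust estimation, missing at random, series estimation, product rate condition.

## 1. Introduction

Locally robust estimation asks little of the first stage. For a parameter of fixed dimension, it is enough that the two first-stage errors vanish in $L^2$ and that the product of their norms be $o(n^{-1/2})$. When the dimension grows, a linear combination of the coefficients may depend on a small part of the population, and a first stage that is accurate on average may be poor on that part. We ask whether faster first-stage rates are therefore needed.

This paper shows that they are not needed, provided the rates can be attained whatever the distribution of the covariates. Rates derived from uniform entropy bounds have this property. We leave the second stage of the LRE unchanged and alter only the training of the first stage.

The starting point is Chernozhukov and Semenova [1], who project the doubly robust signal of [4] on a dictionary with norm at most $\xi$. Their Theorems 3.4–3.5 assert asymptotic normality in every direction when $\xi^2\log N/n\to0$ and both mean square rates are $o(n^{-1/4})$. Here $N$ is the total sample size. These assumptions do not suffice (Theorem 4.1 below). The published version [2], which builds on the series theory of [3], adds a small bias condition on the first stage. Given only mean square rates $n^{-a}$ and $n^{-b}$, verifying that condition requires
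$$\xi\sqrt n\;n^{-a-b}\to0. \tag{1.1}$$
For $\xi^2\asymp k$ this reads $k=o(n^{2(a+b)-1})$. To our knowledge it is the best available range under mean square rates.

Kennedy [5] bounds the same bias by norms weighted by the second-stage smoother, and takes the rates in those norms as given. Vanishing propensity scores are treated in [7, 8] for targets of fixed dimension. Two other lines of work are complementary to ours. The papers [9, 10] weaken the product condition for a scalar functional by using different estimators. The paper [11] corrects the bias that misspecification causes in least squares with complete data.

We make three contributions.

1. We construct a first stage that, on every subset of the sample at once, has the rate one would obtain by training on that subset alone, up to logarithms. With it, (1.1) is replaced by $a+b>1/2$ and $\xi^2\log^C N/n\to0$.
2. For a given direction, we obtain the same conclusion from black-box learners, under a growth condition no stronger than that of [1].
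3. We give a model in which the LRE with least squares first stages fails as soon as the left side of (1.1) diverges, although the assumptions of both constructions hold.

For example, with $a=b=0.3$ and $N=n$, the admissible dimension rises from $o(n^{0.2})$ to nearly $n$.

Several ingredients are borrowed. The first construction selects from a cover by pairwise tests, as in [12], uses the median-of-means matches of [13], and combines scales in the spirit of [14]. Its single-scale guarantee is a noisy analogue of the interpolation bounds of [15]. The passage from rates to entropy follows [16]. The second construction is related to orthogonal random forests [6], which fit nuisance functions near a target point.

Section 2 gives the model and the estimators. Section 3 states the main results. Section 4 contains examples and the failure of least squares. Sections 5–8 contain the proofs.

## 2. Set-Up

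### 2.1. Model for BLP with Missing Response

We observe $N$ i.i.d. triples $(x_i,\Delta_i,\Delta_iy_i)$, where $x_i\in\mathcal X$ and $\Delta_i\in\{0,1\}$. Their law $P$ may change with $N$. Write
$$g(x)=\mathbb E[y_i\mid x_i=x],\qquad s(x)=\mathbb E[\Delta_i\mid x_i=x],\qquad \epsilon_i=y_i-g(x_i).$$
Let $p(x)\in\mathbb R^k$ be a dictionary such that $Q=\mathbb Ep(x_i)p(x_i)'$ is invertible. We abbreviate $p_i=p(x_i)$, $g_i=g(x_i)$, and so on. The Best Linear Predictor (BLP), its approximation error and the size of the dictionary are
$$\beta=Q^{-1}\mathbb Ep_ig_i,\qquad r(x)=g(x)-p(x)'\beta,\qquad \xi=\sup_x\|Q^{-1/2}p(x)\|.$$
Always $\xi^2\ge k$. For splines, Fourier series and partitions under regular designs, $\xi^2\asymp k$.

**Assumption 2.1** (Missingness at random). $\Delta_i$ and $y_i$ are independent given $x_i$.

**Assumption 2.2** (Overlap). $s(x)=\pi q(x)$, where $\pi=\pi_N\in(0,1]$ and $0<\underline q\le q(x)\le1$.

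We put $n=N\pi$, which is the order of the number of complete observations.

**Assumption 2.3** (Response). $|g|\le1$ and $0<\underline\sigma^2\le\mathbb E[\epsilon_i^2\mid x_i]\le\bar\sigma^2$. Moreover, $\sup_x\mathbb E[\epsilon_i^21\{|\epsilon_i|>M\}\mid x_i=x]\to0$ as $M\to\infty$, uniformly in $N$.

The scale $\pi$ and the bounds $\underline q,\bar\sigma$ are treated as known.

### 2.2. Estimators

Assign each observation to fold $I_1$ or $I_2$ by an independent fair coin. Let $N_\ell=|I_\ell|$ and $\widehat Q_\ell=N_\ell^{-1}\sum_{i\in I_\ell}p_ip_i'$. For $i\in I_\ell$, a first stage supplies values $\widehat g_i\in[-1,1]$ and $\widehat q_i\in[\underline q,1]$. These may depend on the split, on all covariates, and on the data in the other fold, which we call the training fold.

**Definition 2.1** (Locally Robust Estimator).
$$\tilde y_i=\widehat g_i+\frac{\Delta_i(y_i-\widehat g_i)}{\pi\widehat q_i},\qquad
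\widehat\beta=\frac1N\sum_{\ell=1}^2\widehat Q_\ell^{-1}\sum_{i\in I_\ell}p_i\tilde y_i .$$

We study two first stages. The first uses classes $\mathcal G\ni g$ and $\mathcal S\ni q$ of functions with values in $[-1,1]$. It does not use the dictionary.

**Definition 2.2** (Multiscale first stage). Let $I$ be the training fold. To fit $g$, take $\mathcal F=\mathcal G$ and $\psi_i(t)=1\{i\in I\}\Delta_i(y_i-t)$. To fit $q$, take $\mathcal F=\mathcal S$ and $\psi_i(t)=1\{i\in I\}(\Delta_i-\pi t)$. For $j=0,\dots,J=\lfloor\log_2N\rfloor$, put $\delta_j=2^{-j}$ and proceed as follows.

1. Using only the covariates, choose a smallest set $\mathcal C_j\subset[-1,1]^N$ that approximates every vector $(f(x_1),\dots,f(x_N))$, $f\in\mathcal F$, within $\delta_j$ in the maximum norm. Put
$$K_j=\lceil4\log(N|\mathcal C_j|)\rceil,\qquad L_j=\Big\lceil\frac{32(\bar\sigma^2+4)}{\underline q^2\pi\delta_j^2}\Big\rceil .$$
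2. Call $c,c'\in\mathcal C_j$ *far* if $|c_i-c_i'|>4\delta_j$ for at least $K_jL_j$ indices. For a far pair, cut the first $K_jL_j$ such indices into $K_j$ consecutive blocks of length $L_j$. Say that $c'$ *beats* $c$ if more than half of the blocks satisfy
$$\sum_{i\in\text{block}}\operatorname{sign}(c_i'-c_i)\,\psi_i\Big(\frac{c_i+c_i'}2\Big)>0 .$$
3. Let $f^{(j)}$ be an unbeaten element of $\mathcal C_j$, or any element if none is unbeaten.

The fitted vector is
$$f^{(0)}+\sum_{j=1}^J\big[f^{(j)}-f^{(j-1)}\big]_{15\delta_j},$$
where $[\cdot]_t$ clips each coordinate to $[-t,t]$. It is then clipped to $[-1,1]$ for $g$ and to $[\underline q,1]$ for $q$.

The second construction uses two arbitrary learners and a direction $\alpha\ne0$.

**Definition 2.3** (Stratified first stage). For $i\in I_\ell$, put
$$\widehat Q_{-i}=\widehat Q_\ell-\frac{p_ip_i'}{N_\ell},\qquad H_i(x)=\frac{|\alpha'\widehat Q_{-i}^{-1}p(x)|}{(\alpha'\widehat Q_{-i}^{-1}\alpha)^{1/2}} .$$
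Partition $\mathcal X$ into the strata $\{H_i\le1\}$ and $\{2^{j-1}<H_i\le2^j\}$, $j\ge1$. Run both learners on the training observations in the stratum that contains $x_i$. Let $\widehat g_i,\widehat q_i$ be their clipped predictions at $x_i$.

Arbitrary admissible values are used if a matrix is singular or a training set is empty. All selections are assumed to be made measurably.

## 3. Asymptotic Theory for LRE

We begin with the condition on the second stage.

**Assumption 3.1** (Dictionary and misspecification). $\xi^2\log(2k)/N\to0$, and
$$\chi_N:=\frac{\sqrt n\,\xi}{N}\Big(\|r\|_\infty+\big(\mathbb E\|Q^{-1/2}p_i\|^2r_i^2\big)^{1/2}\Big)\to0 .$$

For $N=n$ this is implied by the corresponding conditions of [2, Theorem 3.1]. Since $\mathbb Er_i^2\le1$ and $\|r\|_\infty\le1+\xi$, we always have $\chi_N\le3\sqrt n\,\xi^2/N$. Hence misspecification is unrestricted when $N\ge n^{3/2}$ and $\xi^2=o(n)$.

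Fix exponents $a,b\in(0,1/2)$, and let $D\ge1$ be a number that may depend on $N$. We say that a class $\mathcal F$ *has rate* $(D,a)$ if the following holds for every finitely supported distribution $\mu$ on $\mathcal X$ and every $m\ge1$. Given $m$ i.i.d. pairs $(x,f(x)+Z)$, with $x\sim\mu$ and independent $Z\sim N(0,1)$, some estimator satisfies
$$\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\le(D/m)^{2a}.$$
The estimator may depend on $\mu$. The Gaussian noise serves only to measure the size of the class. The actual noise need only satisfy Assumption 2.3.

**Assumption 3.2** (Design-free mean square rates). $\mathcal G$ has rate $(D,a)$ and $\mathcal S$ has rate $(D,b)$.

Lemma 5.2 shows that rate $(D,a)$ implies the following bound on covering numbers:
$$\sup_\mu\log\mathcal N(\delta,\mathcal F,L^2(\mu))\le CD\,\delta^{2-1/a},\qquad0<\delta\le1. \tag{3.1}$$
The proofs use only (3.1), so Assumption 3.2 may be read in either form.

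**Assumption 3.3** (Mean square rates on subpopulations). For every set $A$ with $P(x_i\in A)>0$ and every $M\ge1$, the learners, run on $M$ i.i.d. observations from $P_A=P(\cdot\mid x_i\in A)$, satisfy
$$\mathbb E\|\widehat g-g\|_{L^2(P_A)}^2\le\Big(\frac D{\pi M}\Big)^{2a},\qquad
\mathbb E\|\widehat q-q\|_{L^2(P_A)}^2\le\Big(\frac D{\pi M}\Big)^{2b}.$$

This is a mean square assumption of the kind made in [1], imposed on subpopulations as well. It is needed only for the strata of Definition 2.3.

For $z\in\mathbb R^N$, let $|z|_{(1)}\ge\dots\ge|z|_{(N)}$ denote the sorted absolute values of its coordinates.

**Theorem 3.1** (Sorted errors of the multiscale first stage). *Let Assumptions 2.1–2.3 and 3.2 hold, and let $N\ge3$. With probability at least $1-4(1+\log_2N)/N$, the vectors fitted on either training fold satisfy, for all $i\le N$,*
$$|\widehat g-g|_{(i)}\le C\Big(\frac{D\log^2N}{\pi i}\Big)^a,\qquad
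|\widehat q-q|_{(i)}\le C\Big(\frac{D\log^2N}{\pi i}\Big)^b .$$
*The constant $C$ depends only on $a,b,\underline q,\bar\sigma$.*

A subpopulation with $i$ sample points contains about $\pi i$ complete observations. A learner trained on it alone would have the guarantee $(D/\pi i)^a$. Theorem 3.1 delivers this accuracy on all subsets simultaneously, up to logarithms.

To state the main results, put
$$U_i=\frac{\Delta_i\epsilon_i}{s_i}+r_i,\qquad\Omega=\pi\,Q^{-1}\mathbb E[p_ip_i'U_i^2]\,Q^{-1}.$$
We consider two cases.

- **Case M.** The first stage is multiscale, Assumption 3.2 holds, and $D_*=D\log^2N$.
- **Case S.** The first stage is stratified for the direction $\alpha$ under study, Assumption 3.3 holds, and $D_*=D$.

**Theorem 3.2** (Asymptotic linearity). *Let Assumptions 2.1–2.3 and 3.1 hold, in Case M or Case S. Suppose that $\nu:=a+b-1/2>0$ and*
$$R_N:=\sqrt{D_*}\,\Big(\frac{D_*\xi^2}n\Big)^{\nu}\to0. \tag{3.2}$$
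*Then, for every sequence of directions with $\alpha'Q^{-1}\alpha=1$,*
$$\sqrt n\,\alpha'(\widehat\beta-\beta)=\frac{\sqrt n}N\sum_{i=1}^N\alpha'Q^{-1}p_iU_i+O_P(R_N+\chi_N).$$

**Theorem 3.3** (Asymptotic normality). *Under the conditions of Theorem 3.2,*
$$\sup_{\alpha\ne0}\ \sup_{t\in\mathbb R}\Big|\,\mathrm P\Big(\frac{\sqrt n\,\alpha'(\widehat\beta-\beta)}{(\alpha'\Omega\alpha)^{1/2}}\le t\Big)-\Phi(t)\Big|\to0 .$$
*In Case M the same holds with $\Omega$ replaced by*
$$\widehat\Omega=\frac\pi N\sum_{\ell=1}^2\sum_{i\in I_\ell}\widehat Q_\ell^{-1}p_ip_i'\widehat Q_\ell^{-1}\,(\tilde y_i-p_i'\widehat\beta)^2 .$$

Theorem 3.3 is the main result. For bounded $D$, condition (3.2) is
$$\frac{\xi^2(\log N)^{2+1/\nu}}n\to0\quad\text{in Case M},\qquad\frac{\xi^2}n\to0\quad\text{in Case S}.$$
For general $D$, the bound behind (1.1) is $\xi\sqrt D\,(D/n)^\nu$. Thus, apart from the logarithms in Case M, the factor $\xi$ is replaced by $\xi^{2\nu}$, where $2\nu<1$.

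The reason is as follows. A direction concentrated on a fraction $t$ of the population is a local average with standard error $(nt)^{-1/2}$. With our first stages its bias is of order $(nt)^{-a-b}$. The bias is the smaller of the two when $a+b>1/2$ and $nt$ is large, and $t$ cannot be below $\xi^{-2}$.

The condition $\xi^2=o(n)$ cannot be relaxed, even when $g$ and $s$ are known. Take $g=0$ and the indicators of $k\asymp n$ equally likely cells. With probability bounded away from zero, a given cell has no complete observation, and the estimate of its coefficient is exactly zero.

**Remark 3.1** (Stronger norms). Hölder's inequality would remove $\xi$ from (1.1) if both errors were $o_P(n^{-1/4})$ in $L^4$. Assumption 3.2 does not provide this. For the step functions $1\{x>t\}$ under a uniform design, two thresholds $1/n$ apart cannot be distinguished consistently, and their $L^4$ distance is $n^{-1/4}$.

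**Remark 3.2** (Other second stages). In Case M, the bound $O_P(R_N)$ on the effect of the first stage uses only the properties (5.1) of the second-stage weights. It therefore applies to any linear smoother whose weights are functions of the covariates and satisfy (5.1).

**Remark 3.3** (Scope). The multiscale first stage gives one vector $\widehat\beta$ for all directions, but we do not claim that it can be computed efficiently. The stratified first stage needs at most $2N$ learner calls for each direction. In Case S, one obtains a confidence interval by computing the estimator on a fixed number of disjoint subsamples of equal size and using Student's interval [21]. The boundary $a+b=1/2$ is not covered.

## 4. Asymptotic Theory for Specific Models

### 4.1. High-Dimensional Weakly Sparse Model

Let $\mathcal X\subset[-1,1]^{d_x}$, let $\Lambda$ be the logistic function, and suppose that
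$$g(x)=x'\eta,\qquad q(x)=\Lambda(x'\gamma),\qquad\sum_j|\eta_j|^{\theta_1}\le1,\qquad\sum_j|\gamma_j|^{\theta_2}\le1,$$
where $\theta_1,\theta_2\in(0,1]$.

**Corollary 4.1** (Asymptotic normality under weak sparsity). *Let Assumptions 2.1–2.3 and 3.1 hold, with $\theta_1+\theta_2<2$ and $\log d_x=O(\log N)$. There is $C=C(\theta_1,\theta_2)$ such that the conclusions of Theorem 3.3 hold for the multiscale first stage whenever $\xi^2\log^CN/n\to0$.*

No restricted eigenvalue condition is required. Condition (1.1) allows only $\xi^2=o(n^{1-(\theta_1+\theta_2)/2})$ here, up to logarithms.

### 4.2. Shape Restrictions and Ensembles

Bounded monotone functions on the line satisfy (3.1) with $a=1/3$ [19, Theorem 2.7.5]. If both classes are of this type, (1.1) requires $\xi^2=o(n^{1/3})$. Theorem 3.3 allows $\xi^2=o(n/\log^8N)$.

Next, let a bounded class have uniform covering numbers $O(\delta^{-V})$. Its convex hull satisfies (3.1) with $a=(V+2)/(4V+4)$ [19, Theorem 2.6.9]. This covers convex combinations of trees of fixed depth in a fixed number of variables. Condition (1.1) requires $\xi^2=o(n^{1/(V+1)})$. Theorem 3.3 again allows $\xi^2$ up to $n$, apart from logarithms.

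### 4.3. Failure of Least Squares First Stages

The gain comes from the new first stages and cannot be obtained by a sharper analysis of the usual ones.

**Theorem 4.1** (Least squares pays the dimension penalty). *Let $a=b\in(1/4,1/2)$ and $N=n$. Suppose that $k/n^{4a-1}\to\infty$ and $k\log n/n\to0$. There is a sequence of models with $Q=I$, $\xi^2=k$, $r=0$ and $\Omega=2I$ that has the following properties.*

*(i) Assumptions 2.1–2.3, 3.1 and 3.2 hold with bounded $D$. So does Assumption 3.3, for suitable learners.*

*(ii) The least squares fits over $\mathcal G$ and $\mathcal S$ have $L^2(P)$ errors at most $\sqrt2\,n^{-a}$.*

*(iii) With these fits as the first stage, the first coordinate of $\sqrt n(\widehat\beta-\beta)$ tends to infinity in probability.*

## 5. Appendix

### 5.1. Notation

Constants $C,c>0$ depend only on $a,b,\underline q,\underline\sigma,\bar\sigma$ and may change from line to line. The estimators are equivariant under invertible linear changes of the dictionary. We therefore assume that $Q=I$ and $\|\alpha\|=1$. Put $\lambda=D_*/n$ and, for $i\in I_\ell$,
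$$h_i=\alpha'p_i,\qquad w_i=\alpha'\widehat Q_\ell^{-1}p_i,\qquad u_i=\widehat g_i-g_i,\qquad v_i=\widehat q_i-q_i,\qquad y_i^\circ=p_i'\beta+U_i .$$
Let $\mathcal H_\ell$ be generated by the split, all covariates, the data outside $I_\ell$, and any independent randomness of the learners. Given $\mathcal H_\ell$, the pairs $(\Delta_i,y_i)$, $i\in I_\ell$, are independent and have their conditional laws given $x_i$.

### 5.2. Tools

Points $x_1,\dots,x_d$ are *$\delta$-shattered* by $\mathcal F$ if there are numbers $t_i$ such that, for every $z\in\{\pm1\}^d$, some $f\in\mathcal F$ has $z_i(f(x_i)-t_i)\ge\delta$ for all $i$. Let $\operatorname{fat}(\delta)$ be the largest such $d$. We use the following form of the covering bound of Alon, Ben-David, Cesa-Bianchi and Haussler [17].

**Lemma 5.1** (Covers in the maximum norm). *Let $\mathcal F$ take values in $[-1,1]$, let $0<\delta\le1$, and let $N\ge2$. The restriction of $\mathcal F$ to any $N$ points has a $\delta$-cover in the maximum norm whose log-cardinality is at most $C(1+\operatorname{fat}(\delta/4))\log^2(2N/\delta)$.*

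**Lemma 5.2** (From rates to covers). *If $\mathcal F$ takes values in $[-1,1]$ and has rate $(D,a)$, then (3.1) holds. If (3.1) holds, then*
$$\log|\mathcal C_j|\le CD\,\delta_j^{2-1/a}\log^2N,\qquad0\le j\le J.$$

*Proof.* Let $\delta\le1$. Suppose that $f_1,\dots,f_M\in\mathcal F$ lie in an $L^2(\mu)$ ball of radius $2\delta$ and are more than $\delta$ apart. Take $m=\lceil D(4/\delta)^{1/a}\rceil$ observations. The estimator has mean squared error at most $\delta^2/16$. By Markov's inequality, the nearest $f_l$ to it is the true function with probability at least $3/4$. The Kullback–Leibler divergence between any two sample laws is at most $8m\delta^2$. Fano's inequality gives
$$\tfrac34\log M\le8m\delta^2+\log2\le CD\,\delta^{2-1/a}.$$
So the part of $\mathcal F$ in any ball of radius $2\delta$ is covered by $\exp(CD\delta^{2-1/a})$ balls of radius $\delta$. Start from the unit ball and apply this with $\delta=1/2,1/4,\dots$. Since $2-1/a<0$, the logarithms form an increasing geometric series. This proves (3.1).

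Now let $d$ points be $\delta$-shattered, and let $\mu$ be uniform on them. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ sign vectors with pairwise Hamming distance at least $d/4$. The corresponding functions are at least $\delta$ apart in $L^2(\mu)$. Hence $d/8\le\log\mathcal N(\delta/3,\mathcal F,L^2(\mu))$, and so $\operatorname{fat}(\delta)\le CD\delta^{2-1/a}$. Apply Lemma 5.1, using $\delta_j\ge1/N$. ∎

**Lemma 5.3** (Design). *Let $\mathcal E$ be the event that $N_\ell\ge N/3$ and $I/2\preceq\widehat Q_\ell\preceq2I$ for $\ell=1,2$. Under Assumption 3.1, $\mathrm P(\mathcal E)\to1$. On $\mathcal E$, for every unit vector $\alpha$,*
$$\max_i|w_i|\le2\xi,\qquad\frac1N\sum_iw_i^2\le2. \tag{5.1}$$

*Proof.* Both fold sizes exceed $N/3$ with probability tending to one. Given the split, the matrix Chernoff inequality [18, Theorem 1.1] shows that the eigenvalue bounds for $\widehat Q_\ell$ fail with probability at most $2k\exp(-N_\ell/(8\xi^2))$. Finally, $|w_i|\le\|\widehat Q_\ell^{-1}\|\xi$ and $\sum_{i\in I_\ell}w_i^2=N_\ell\,\alpha'\widehat Q_\ell^{-1}\alpha$. ∎

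**Lemma 5.4** (Effect of the first stage). *For $i\in I_\ell$,*
$$\mathbb E[\tilde y_i-y_i^\circ\mid\mathcal H_\ell]=\rho_i:=\frac{u_iv_i}{\widehat q_i},\qquad
\mathbb E[(\tilde y_i-y_i^\circ)^2\mid\mathcal H_\ell]\le\frac{C(u_i^2+v_i^2)}\pi. \tag{5.2}$$
*Define*
$$S_1=\frac1N\sum_i|w_iu_iv_i|,\qquad S_2=\frac1N\sum_iw_i^2(u_i^2+v_i^2).$$
*If $\sqrt n\,S_1+\sqrt{S_2}=O_P(R_N)$, then $\sqrt n\,N^{-1}\sum_iw_i(\tilde y_i-y_i^\circ)=O_P(R_N)$.*

*Proof.* We have
$$\tilde y_i-y_i^\circ=u_i\Big(1-\frac{\Delta_i}{\pi\widehat q_i}\Big)-\frac{\Delta_i\epsilon_iv_i}{\pi q_i\widehat q_i},$$
so (5.2) follows from Assumptions 2.1–2.3. The weights are $\mathcal H_\ell$-measurable. Given $\mathcal H_\ell$, the contribution of $I_\ell$ to the normalized sum has absolute mean at most $C\sqrt n\,S_1$ and variance at most $CS_2$. Apply the conditional Chebyshev inequality to each fold. ∎

## 6. Proof of Theorem 3.1

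Consider one of the four fits. Let $f$ be the true function and $f_i=f(x_i)$. We write the proof for the exponent $a$, and put $D_*=D\log^2N$.

Condition on the covariates, but not on the split. The scores $\psi_i$ are then independent. For $|t|\le1$ they satisfy
$$\mathbb E\psi_i(t)=\kappa_i(f_i-t),\qquad\kappa_i\ge\underline q\pi/2,\qquad\mathbb E\psi_i(t)^2\le(\bar\sigma^2+4)\pi .$$
Indeed, $\kappa_i=s_i/2$ when we fit $g$, and $\kappa_i=\pi/2$ when we fit $q$.

*Step 1. One scale.* Choose $c^*\in\mathcal C_j$ within $\delta_j$ of $(f_i)_{i\le N}$, and let $c$ be far from $c^*$. Every index used to compare them satisfies
$$\operatorname{sign}(c_i^*-c_i)\Big(f_i-\frac{c_i+c_i^*}2\Big)\ge2\delta_j-\delta_j=\delta_j .$$
Each block sum in favour of $c^*$ therefore has mean at least $L_j\underline q\pi\delta_j/2$ and variance at most $L_j(\bar\sigma^2+4)\pi$. By Chebyshev's inequality and the choice of $L_j$, it is nonpositive with probability at most $1/8$. The blocks are independent. By Hoeffding's inequality, $c^*$ fails to beat $c$ with probability at most
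$$\exp\big(-2K_j(3/8)^2\big)\le e^{-K_j/4}\le\frac1{N|\mathcal C_j|}.$$

Thus, with probability at least $1-1/N$, the element $c^*$ beats every element that is far from it. Exchanging the two members of a pair reverses the sign of each block sum, so $c^*$ is then unbeaten. Hence $f^{(j)}$ is unbeaten too, and it cannot be far from $c^*$. By Lemma 5.2,
$$\#\{i:|f_i^{(j)}-f_i|>5\delta_j\}<K_jL_j\le CD_*\delta_j^{-1/a}/\pi. \tag{6.1}$$
A union bound over the $J+1$ scales and the four fits gives the probability stated in the theorem. We work on this event.

*Step 2. Combining the scales.* Suppose that $|f_i^{(l)}-f_i|\le5\delta_l$ for all $l\le j$. Then $|f_i^{(l)}-f_i^{(l-1)}|\le15\delta_l$ for $1\le l\le j$, so the first $j$ increments are not clipped. The remaining increments sum to at most $15\delta_j$ in absolute value. The final clipping does not increase the error. The fit therefore satisfies $|\widehat f_i-f_i|\le20\delta_j$. Summing (6.1) over $l\le j$ gives a constant $C_1\ge1$ such that
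$$\#\{i:|\widehat f_i-f_i|>20\delta_j\}\le C_1D_*\delta_j^{-1/a}/\pi,\qquad0\le j\le J. \tag{6.2}$$

*Step 3. Sorting.* Fix $i\le N$ and put $t=(2C_1D_*/(\pi i))^a$, so that $t\ge1/N$. If $t\ge1$, the claim follows because all errors are at most $2$. Otherwise there is $j\le J$ with $t\le\delta_j<2t$. The right side of (6.2) is then at most $i/2$. Hence $|\widehat f-f|_{(i)}\le20\delta_j\le40t$. ∎

## 7. Proofs of Theorems 3.2 and 3.3

Condition (3.2) implies $\lambda\xi^2\to0$. Since $\nu<\min(a,b)<1/2$, for large $N$ we have
$$\sqrt n\,\lambda^{a+b}\xi^{2\nu}=R_N,\qquad(\lambda\xi^2)^{\min(a,b)}\le R_N,\qquad\xi/\sqrt n\le R_N. \tag{7.1}$$

### 7.1. Proof of Theorem 3.2

*Step 1. The first stage in Case M.* Work on $\mathcal E$ and on the event of Theorem 3.1. Let $W(t)=|w|_{(\lceil Nt\rceil)}$ for $0<t\le1$. By (5.1), $W\le2\xi$ and $\int_0^1W^2\le2$.

Apply the rearrangement inequality to each fold. It states that a sum of products of nonnegative sequences is largest when all of them are sorted in the same order. Since $D_*/(\pi i)\le\lambda/t$ for $i=\lceil Nt\rceil$, Theorem 3.1 gives
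$$S_1\le C\int_0^1W(t)(\lambda/t)^{a+b}\,dt .$$
Split the integral at $\xi^{-2}$ and use Cauchy–Schwarz on the upper part. As $1/2<a+b<1$,
$$S_1\le C\lambda^{a+b}\Big[\xi\int_0^{\xi^{-2}}t^{-a-b}\,dt+\Big(\int_{\xi^{-2}}^\infty t^{-2a-2b}\,dt\Big)^{1/2}\Big]\le C\lambda^{a+b}\xi^{2\nu}. \tag{7.2}$$
In the same way, as $2a<1$,
$$\frac1N\sum_iw_i^2u_i^2\le C\lambda^{2a}\Big[\xi^2\int_0^{\xi^{-2}}t^{-2a}\,dt+\xi^{4a}\int_0^1W^2\Big]\le C(\lambda\xi^2)^{2a}.$$
The same bound holds for $v$, with $b$ in place of $a$. By (7.1), $\sqrt n\,S_1+\sqrt{S_2}\le CR_N$. This holds for all unit vectors $\alpha$ at once.

*Step 2. The first stage in Case S.* Condition on the split and fix $i\in I_\ell$. Let $\mathcal E_i$ be the event that $N_1,N_2\ge N/3$ and $I/4\preceq\widehat Q_{-i}\preceq2I$. For large $N$ we have $\mathcal E\subset\mathcal E_i$. On $\mathcal E_i$, the Sherman–Morrison formula gives
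$$|w_i|=\frac{|\alpha'\widehat Q_{-i}^{-1}p_i|}{1+p_i'\widehat Q_{-i}^{-1}p_i/N_\ell}\le2H_i(x_i).$$
On the same event, $H_i\le2\xi$ and $\int H_i^2\,dP\le4$.

Condition further on the covariates in $I_\ell\setminus\{i\}$, and suppose that $\mathcal E_i$ holds. The strata $A_0,A_1,\dots$ are now fixed, while $x_i$ and the training observations remain independent draws from $P$. Put $P_j=P(x_i\in A_j)$. Chebyshev's inequality gives $P_j\le16\cdot4^{-j}$, and $P_j=0$ unless $2^j\le4\xi$.

Let $P_j>0$. The number $M$ of training observations in $A_j$ is binomial, with $\mathbb E(M+1)^{-1}\le3/(NP_j)$. Given $M$, these observations are i.i.d. from $P_{A_j}$. We use Assumption 3.3 when $M\ge1$, and the bound $|u_i|\le2$ when $M=0$. Jensen's inequality then gives
$$\mathbb E[u_i^2\mid x_i\in A_j]\le4\,\mathbb E\Big(\frac{2D}{\pi(M+1)}\Big)^{2a}\le C(\lambda/P_j)^{2a}.$$
The same holds for $v_i$, with exponent $b$. By Cauchy–Schwarz within each stratum,
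$$\mathbb E\,H_i(x_i)|u_iv_i|\le C\lambda^{a+b}\sum_j2^jP_j^{1-a-b}\le C\lambda^{a+b}\sum_{2^j\le4\xi}2^{2\nu j}\le C\lambda^{a+b}\xi^{2\nu}.$$
Likewise,
$$\mathbb E\,H_i(x_i)^2u_i^2\le C\lambda^{2a}\sum_j4^jP_j^{1-2a}\le C(\lambda\xi^2)^{2a},$$
and similarly for $v_i$. Remove the conditioning and average over $i$. By (7.1), $\mathbb E[\sqrt n\,S_11_{\mathcal E}]\le CR_N$ and $\mathbb E[S_21_{\mathcal E}]\le CR_N^2$. Markov's inequality gives $\sqrt n\,S_1+\sqrt{S_2}=O_P(R_N)$.

*Step 3. The second stage.* We have $N^{-1}\sum_iw_ip_i=\alpha$. In both cases, Lemma 5.4 therefore yields
$$\sqrt n\,\alpha'(\widehat\beta-\beta)=\frac{\sqrt n}N\sum_iw_iU_i+O_P(R_N).$$
For $i\in I_\ell$, write $w_i-h_i=d_\ell'p_i$, where $d_\ell=\widehat Q_\ell^{-1}(I-\widehat Q_\ell)\alpha$. Given the split, $\mathbb E\|(I-\widehat Q_\ell)\alpha\|^2\le\xi^2/N_\ell$. Hence
$$\|d_\ell\|=O_P(\xi/\sqrt N),\qquad\frac1N\sum_i(w_i-h_i)^2=O_P(\xi^2/N). \tag{7.3}$$
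Given the covariates and the split, $\sqrt n\,N^{-1}\sum_i(w_i-h_i)\Delta_i\epsilon_i/s_i$ is centered, with variance at most $CN^{-1}\sum_i(w_i-h_i)^2$. It is thus $O_P(\xi/\sqrt N)$, which is $O_P(R_N)$. Finally, $\mathbb Ep_ir_i=0$, so
$$\frac{\sqrt n}N\Big|d_\ell'\sum_{i\in I_\ell}p_ir_i\Big|=O_P\Big(\sqrt n\cdot\frac\xi{\sqrt N}\cdot\Big(\frac{\mathbb E\|p_i\|^2r_i^2}N\Big)^{1/2}\Big)=O_P(\chi_N).\qquad∎$$

### 7.2. Proof of Theorem 3.3

It suffices to treat an arbitrary sequence of unit vectors $\alpha$. Put $\sigma^2=\alpha'\Omega\alpha$. Then
$$\sigma^2=\mathbb E[h_i^2\epsilon_i^2/q_i]+\pi\,\mathbb Eh_i^2r_i^2\ge\underline\sigma^2.$$

*Step 1. Normality.* The variables $\zeta_i=\sqrt n\,h_iU_i/(N\sigma)$ are i.i.d. and centered, and their variances sum to one. Write $\zeta_i=\zeta_i'+\zeta_i''$, where
$$\zeta_i'=\frac{h_i\Delta_i\epsilon_i}{\sqrt n\,q_i\sigma},\qquad|\zeta_i''|=\frac{\sqrt n\,|h_ir_i|}{N\sigma}\le C\chi_N .$$
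Fix $t>0$. For large $N$, the inequality $|\zeta_i|>t$ implies $|\zeta_i'|>t/2$ and $|\zeta_i|\le2|\zeta_i'|$. Since $\xi^2/n\to0$, Assumption 2.3 gives
$$N\,\mathbb E\zeta_i^21\{|\zeta_i|>t\}\le C\sup_x\mathbb E\big[\epsilon_i^21\{|\epsilon_i|>ct\sqrt n/\xi\}\mid x_i=x\big]\to0 .$$
This is Lindeberg's condition. It implies that $\sum_i\zeta_i$ converges in law to $N(0,1)$, and also that $\sum_i\zeta_i^2\to1$ in probability. Together with Theorem 3.2, this proves the first claim.

*Step 2. Variance estimation in Case M.* For $z\in\mathbb R^N$, put $\|z\|_\pi=(\pi N^{-1}\sum_iz_i^2)^{1/2}$. Then $(\alpha'\widehat\Omega\alpha)^{1/2}$ is the $\|\cdot\|_\pi$ norm of the vector with coordinates
$$h_iU_i+(w_i-h_i)U_i+w_i(\tilde y_i-y_i^\circ)-w_ip_i'(\widehat\beta-\beta).$$
The first term has norm $\sigma(\sum_i\zeta_i^2)^{1/2}=\sigma(1+o_P(1))$. We show that the other three have norm $o_P(1)$.

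For the second term, use $\pi\,\mathbb E[U_i^2\mid x_i]\le C+\pi\|r\|_\infty^2$ and (7.3). Its norm is $O_P(\xi/\sqrt N+\chi_N)$. For the third term, (5.2) and the bound on $S_2$ give the norm $O_P(R_N)$.

For the fourth term, put $e_i=\tilde y_i-g_i-\rho_i$. Then
$$\widehat\beta-\beta=\sum_{\ell=1}^2\big(V_\ell(e)+V_\ell(\rho)+V_\ell(r)\big),\qquad V_\ell(z)=\frac1N\widehat Q_\ell^{-1}\sum_{i\in I_\ell}p_iz_i .$$
Given $\mathcal H_\ell$, the $e_i$ with $i\in I_\ell$ are independent and centered, with variance at most $C/\pi$. So $\mathbb E[V_\ell(e)V_\ell(e)'\mid\mathcal H_\ell]\preceq(C/n)I$ on $\mathcal E$. By (5.1), the contribution of $V_\ell(e)$ has norm $O_P(\xi/\sqrt n)$.

Any vector $V$ contributes a norm of at most $\sqrt{2\pi}\,\xi\|V\|$. Since (7.2) holds for all unit directions at once, $\|V_\ell(\rho)\|\le CR_N/\sqrt n$ with probability tending to one. Its contribution is $O_P(\xi R_N/\sqrt n)$. Lastly, $\|V_\ell(r)\|=O_P\big((\mathbb E\|p_i\|^2r_i^2/N)^{1/2}\big)$, which contributes $O_P(\chi_N)$.

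Hence $\alpha'\widehat\Omega\alpha/\sigma^2\to1$ in probability, and Slutsky's lemma completes the proof. ∎

## 8. Proofs for Section 4

### 8.1. Proof of Corollary 4.1

We verify (3.1) by the standard sampling argument of Maurey. Let $\sum_l|\eta_l|^\theta\le1$. After the $j$ largest coefficients are removed, the rest have $\ell_1$ norm $T\le j^{1-1/\theta}$. If $T>0$, draw $j$ of the remaining indices independently, with probabilities $|\eta_l|/T$, and average the functions $T\operatorname{sign}(\eta_l)x_l$. The average is unbiased for the remaining part of $x'\eta$, and its expected squared $L^2(\mu)$ error is at most $T^2/j$.

So $x'\eta$ is within $j^{1/2-1/\theta}$ of a linear function with at most $2j$ nonzero coefficients and $\ell_1$ norm at most one. These functions have a uniform $\delta$-cover of size at most $(3d_x/\delta)^{2j}$. Take $j=\lceil\delta^{-2\theta/(2-\theta)}\rceil$. This gives (3.1) with $D=O(\log(2d_x))$ for every $a\in(0,1/2-\theta/4)$. Since $\Lambda$ is Lipschitz, the same argument applies to $\mathcal S$.

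As $\theta_1+\theta_2<2$, we may choose $a+b>1/2$. Then $D_*=O(\log^3N)$, and (3.2) holds if $\xi^2(\log N)^{3+3/(2\nu)}/n\to0$. ∎

### 8.2. Proof of Theorem 4.1

*The model.* Let $x_i$ be uniform on $[0,1)$, let $\Delta_i$ be a fair coin, and let $y_i$ be a uniform sign, all independent. Thus $\pi=1$, $g=0$ and $q=1/2$. The dictionary consists of the indicators of $k$ equal intervals, multiplied by $\sqrt k$. Let $A=[0,1/k)$ be the first of these intervals, and put
$$\delta=n^{-a},\qquad\tau=\min(1/4,\sqrt k\,\delta),\qquad d=\lceil576\,n\delta^2\rceil .$$
Both $d$ and $n/d$ tend to infinity. Divide $[1/2,1)$ into equal intervals $B_1,\dots,B_d$, and define
$$\mathcal G=\{0\}\cup\Big\{\tau1_A+\delta\sum_{j=1}^dz_j1_{B_j}:z\in\{\pm1\}^d\Big\},\qquad\mathcal S=\tfrac12+\mathcal G .$$
For large $n$, the members of $\mathcal S$ take values in $[1/4,3/4]$. We take $\underline q=1/4$.

*Parts (i) and (ii).* Assumptions 2.1–2.3 and 3.1 are immediate. The covering number of $\mathcal G$ in the uniform norm at scale $t$ is at most $2$ if $t\ge\delta$, and at most $2^d+1$ otherwise. Since $n\delta^2=\delta^{2-1/a}$, its logarithm is at most $Ct^{2-1/a}$ for $t\le1$. This gives (3.1) with bounded $D$.

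With $m$ bounded responses, least squares over a finite set $\mathcal C$ of bounded functions has mean squared error at most twice the best in $\mathcal C$, plus $C(1+\log|\mathcal C|)/m$. This holds under every design [20, Theorem 7.1]. Apply it to a uniform cover at scale $m^{-a}$. For the fit of $g$, the number $m$ of complete observations is binomial, and we average over it as in Step 2 of Section 7.1. This gives Assumption 3.3.

Every $f\in\mathcal G$ has $\int f^2\le\tau^2/k+\delta^2\le2\delta^2$, which proves (ii).

*Part (iii).* Let $I$ be a training fold. Both least squares problems minimize $\sum_i\omega_i(Y_i-f(x_i))^2$ over $f\in\mathcal G$. For $g$ we take $(\omega_i,Y_i)=(1\{i\in I\}\Delta_i,\,y_i)$. For $q$ we take $(\omega_i,Y_i)=(1\{i\in I\},\,\Delta_i-1/2)$. In both cases $\omega_iY_i$ is symmetric, bounded by one and independent of $x_i$, with variance at least $1/8$.

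Put $Z(B)=\sum_i\omega_iY_i1_B(x_i)$. The best nonzero candidate improves on $f=0$ by at least
$$2\delta\sum_j|Z(B_j)|-n\delta^2-\tau^2\sum_i\omega_i1_A(x_i)+2\tau Z(A). \tag{8.1}$$
Let $V=\mathbb EZ(B_j)^2$, so that $V\ge n/(16d)$. For large $n$, $\mathbb EZ(B_j)^4\le3V^2+V\le4V^2$. Hölder's inequality then gives $\mathbb E|Z(B_j)|\ge\sqrt V/2$. So $\sum_j|Z(B_j)|$ has mean at least $\sqrt{nd}/8$. Its variance is at most $2n$, by the Efron–Stein inequality. Since $d\to\infty$, the first term of (8.1) is at least $\delta\sqrt{nd}/8\ge3n\delta^2$ with probability tending to one.

Also with probability tending to one, $\sum_i\omega_i1_A(x_i)\le n/k$, so the third term is at least $-n\delta^2$. The last term is $O_P(\sqrt n\,\delta)=o_P(n\delta^2)$. Hence (8.1) is positive with probability tending to one. On this event, for both functions and both folds, least squares selects a nonzero candidate. So $u_i=v_i=\tau$ whenever $x_i\in A$.

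Let $\alpha$ be the first coordinate vector. The weights $w_i$ vanish outside $A$, and $N^{-1}\sum_iw_i=k^{-1/2}$. On $A$ we have $\rho_i=\tau^2/(1/2+\tau)\ge\tau^2$. By (5.1) and (5.2), the conditionally centered part of $\sqrt n\,\alpha'\widehat\beta$ is $O_P(1)$. Since $\beta=0$,
$$\sqrt n\,\alpha'(\widehat\beta-\beta)\ge\tau^2\sqrt{n/k}+O_P(1)=\min\Big(\frac1{16}\sqrt{\frac nk},\ \sqrt{\frac k{n^{4a-1}}}\Big)+O_P(1).$$
The minimum tends to infinity. ∎
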